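# Unequal Learning Rates Accelerate Extra-gradient and OGDA: The Last-iterate Exponent is 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** With constant learning rates, the last iterates of Extra-Gradient (EG) and Optimistic Gradient Descent-Ascent (OGDA) have worst-case duality gap $\Theta(T^{-1/2})$. Faster rates have required either modifying the dynamics or restricting to unconstrained problems with linear gradients. We show that learning rates alone accelerate both methods in every smooth convex-concave game with compact strategy sets. One player keeps a constant rate, while the other lowers its rate geometrically and then raises it back. The last iterate has duality gap $O(T^{-3/4}\log^2T)$, with a constant that depends only on the smoothness $L$ and the diameter. We also prove that no schedule with rates in $[0,1/L]$ beats $T^{-3/4}$, even in bilinear games. This lower bound extends to the aggressive intermediate steps used by Forward Looking Best-Response dynamics.

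## 1 Introduction

This paper concerns the speed at which gradient-based learning reaches an equilibrium of a two-player zero-sum game. The two standard methods are EG (Korpelevich, 1976) and OGDA (Popov, 1980). In smooth convex-concave games, their time averages have duality gap $O(1/T)$ (Nemirovski, 2004; Rakhlin and Sridharan, 2013). Their last iterates are slower. With constant learning rates the gap is $O(T^{-1/2})$ (Cai et al., 2022; Gorbunov et al., 2022), and this is tight (Golowich et al., 2020a,b).

Our starting point is the work of Fasoulakis et al. (2026) on Forward Looking Best-Response (FLBR) dynamics. These are an extra-gradient variant of multiplicative weights whose two steps use different learning rates. That work proves a geometric rate with payoff-dependent constants. It also raises the possibility of improving on $O(T^{-1/2})$ with payoff-independent constants, and asks what unequal learning rates achieve in convex-concave games.

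Behind these questions lies a basic one: *how much can be gained by choosing the learning rates, and changing nothing else?* Wu et al. (2026) showed that schedules do accelerate EG on unconstrained biaffine problems. They name the extension beyond that setting, for instance to convex-concave problems, as their most important open question.

We answer the question for compact strategy sets. The gain comes from letting the rates differ between the two *players*.

### 1.1 Our contributions

- **Acceleration.** We give an explicit schedule under which the last iterates of EG and OGDA have duality gap $O(LD^2T^{-3/4}\log^2T)$ in every $L$-smooth convex-concave game with strategy sets of diameter $D$ (Theorem 3.1). All rates are positive and at most $1/(10L)$. We assume no uniqueness, error bound or second-order smoothness.
- **Optimality of the exponent.** Every schedule with rates in $[0,1/L]$ has worst-case gap $\Omega(LD^2T^{-3/4})$ (Theorem 4.1). The same holds for the Euclidean form of FLBR with arbitrarily large intermediate rates, under the analogue of the condition $\eta\xi<1$ of Fasoulakis et al. (2026).
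- **What is necessary.** Within this class of schedules, $T^{-1/2}$ cannot be improved if the players use equal rates, or if the problem is unconstrained (Proposition 4.4).

The main new tool is a potential that depends on the future of the trajectory (Section 3.2).

### 1.2 Related work

A last-iterate rate of $O(1/T)$ is attainable by changing the dynamics, through anchoring (Yoon and Ryu, 2021; Cai and Zheng, 2023) or by playing running averages (Cai et al., 2025). We do not improve on those algorithms. Our subject is the unmodified methods, for which we know of no earlier uniform bound below $T^{-1/2}$ in general convex-concave games.

In convex minimization, occasional long steps accelerate gradient descent (Grimmer, 2024; Altschuler and Parrilo, 2025). Two works are closest to ours. Wu et al. (2026) use long steps, common to both players, on unconstrained biaffine problems. They obtain $O(T^{-2/3+\varepsilon})$ for EG, and $O(T^{-1+\varepsilon})$ when its two steps use different rates. Shugart and Altschuler (2025) use asymmetric and periodically negative steps to make gradient descent-ascent converge, with accelerated rates for unconstrained problems with linear gradients. They stress the value of treating the players differently. Our schedule has neither long nor negative steps.

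Player-specific rates are also standard in nonconvex-concave optimization (Lin et al., 2020), and they appear together with momentum in the primal-dual methods of Tran-Dinh and Zhu (2020).

Three parts of our proofs build on earlier ideas. Lemma 3.3 adapts the moving comparator of Zamani and Glineur (2023) and Liu and Zhou (2024), adding a second comparator that moves backward in time. Lemma 3.8 is the residual monotonicity of Cai et al. (2022), reproved for varying rates. Lemma 4.3 is modeled on Green's function arguments for canonical systems (Remling, 2018).

## 2 Preliminaries

The row player picks $x\in\mathcal X$ to minimize $\Phi(x,y)$, and the column player picks $y\in\mathcal Y$ to maximize it. Both sets are compact and convex, with Euclidean diameter at most $D$. Let $\mathcal Z=\mathcal X\times\mathcal Y$. The function $\Phi$ is convex in $x$ and concave in $y$, and $F=(\nabla_x\Phi,-\nabla_y\Phi)$ is $L$-Lipschitz on $\mathcal Z$. Hence, for $z=(x,y)$ and $v=(u,w)$ in $\mathcal Z$,
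$$\langle F(z),z-v\rangle\ge\Phi(x,w)-\Phi(u,y),\tag{1}$$
$$|\Phi(x,y)-\Phi(x,w)-\Phi(u,y)+\Phi(u,w)|\le L\|x-u\|\,\|y-w\|.\tag{2}$$
By (1), $F$ is monotone: $\langle F(z)-F(v),z-v\rangle\ge0$.

**Definition 2.1 (Duality gap).** $V(x,y)=\max_{w\in\mathcal Y}\Phi(x,w)-\min_{u\in\mathcal X}\Phi(u,y)$.

Let $\Pi$ be the Euclidean projection onto $\mathcal Z$, and let $\mathcal N(z)$ be the normal cone at $z$. Inequality (1) gives the following.

**Fact 1.** If $g\in F(z)+\mathcal N(z)$, then $V(z)\le\sqrt2D\|g\|$.

### 2.1 The dynamics

Let $\alpha_t$ and $\beta_t$ be the rates of the two players, and let $P_t=\operatorname{diag}(\alpha_tI,\beta_tI)$. Given any $z^0,\hat z^0\in\mathcal Z$, iteration $t\ge1$ is
$$\begin{aligned}\text{Intermediate step:}\quad&\hat z^t=\Pi\big(z^{t-1}-P_tF(\tilde z^{t-1})\big),\\ \text{Update step:}\quad&z^t=\Pi\big(z^{t-1}-P_tF(\hat z^t)\big).\end{aligned}$$
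EG uses $\tilde z^t=z^t$. OGDA uses $\tilde z^t=\hat z^t$, so it plays only the profiles $\hat z^t$. By *Euclidean FLBR* we mean EG with separate rates $\hat\alpha_t,\hat\beta_t\ge0$ in the intermediate step.

**Definition 2.2 (Short schedule).** A schedule fixed in advance is *short* if $\alpha_t,\beta_t\in[0,1/L]$ for all $t$. For Euclidean FLBR we also require $\alpha_t\hat\beta_t\le1/L^2$ and $\beta_t\hat\alpha_t\le1/L^2$.

All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute, and $T$ is assumed to exceed a suitable absolute constant.

## 3 Convergence analysis

**Theorem 3.1.** *Let $q=T^{-8/T}$. Run EG or OGDA with*
$$\beta_t=\frac1{10L},\qquad\alpha_t=\frac{q^{\min\{t-1,\;T-t\}}}{10L}\qquad(1\le t\le T),$$
*and with $\alpha_t=\beta_t=1/(10L)$ for $t>T$. Then, for every $t\ge T$,*
$$\max\{V(z^t),V(\hat z^t)\}=O\!\left(\frac{LD^2\log^2T}{T^{3/4}}\right).$$

For matrix games with payoffs in $[0,1]^{n\times n}$, the bound is $O(nT^{-3/4}\log^2T)$, whatever the matrix.

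The following heuristic explains the exponent and is not used in the proof. Take $\Phi=\omega xy$ on $[-1,1]^2$ with $\omega=T^{-1/2}$, a hard case for constant rates. The iterates circle on an ellipse of aspect ratio $\sqrt{\alpha_t/\beta_t}$, and slow changes of $\alpha_t$ nearly preserve its area. Lowering $\alpha_t$ stretches the ellipse along the $y$-axis, where the projection trims it. This continues until the rotation stalls at $\alpha_t\approx1/T$, when the area is about $T^{-1/2}$. Raising $\alpha_t$ then restores a circle, now of radius $T^{-1/4}$, on which the gap is about $T^{-3/4}$.

**Normalization.** By rescaling and shifting $\Phi$, we assume that $D=1$, $L=1/10$, and the value of the game is $0$. Thus $\beta_t=1$ and $\alpha_t\le1$. Fix an equilibrium $(x^*,y^*)$, so that $\Phi(x^*,y)\le0\le\Phi(x,y^*)$. Let $f(x)=\max_y\Phi(x,y)\ge0$. Put
$$N=\lfloor T/2\rfloor,\qquad\lambda=1-q,\qquad\Lambda=\lambda T=\Theta(\log T).$$
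Then $\alpha_t=q^{t-1}$ for $t\le N$, and $\alpha_t=q^{T-t}$ for $N<t\le T$. Also $\alpha_{N+1}\ge q^N$.

We use the inner products $\langle z,z'\rangle_t=\langle x,x'\rangle/\alpha_t+\langle y,y'\rangle$. They satisfy $\|z\|\le\|z\|_t$ and $\|P_tg\|_t\le\|g\|$. Since $\mathcal Z$ is a product, $\Pi$ is the projection for each of them. Define $\sigma_0=\|\hat z^0-z^0\|^2\le2$ and, for $t\ge1$,
$$\sigma_t=\|\hat z^t-z^{t-1}\|_t^2+\|\hat z^t-z^t\|_t^2,\qquad\delta_t=\frac{\sigma_t+\sigma_{t-1}}{50},$$
$$A_t(v)=\|z^{t-1}-v\|_t^2-\|z^t-v\|_t^2.$$
Note that $\|z^t-z^{t-1}\|_t^2\le2\sigma_t$, and that
$$\sum_{t=a}^b(\sigma_t-2\delta_t)\ge0.9\sum_{t=a}^b\sigma_t-\sigma_{a-1}.\tag{3}$$

We begin with the standard one-step inequality.

**Lemma 3.2.** *For $t\ge1$, both $\|F(\hat z^t)-F(\tilde z^{t-1})\|^2$ and $\|\hat z^t-z^t\|_t^2$ are at most $\delta_t$. Moreover, for every $v\in\mathcal Z$,*
$$2\langle F(\hat z^t),\hat z^t-v\rangle+\sigma_t-2\delta_t\le A_t(v).\tag{4}$$

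*Proof.* Let $\Delta=F(\hat z^t)-F(\tilde z^{t-1})$. Since $\|\hat z^t-\tilde z^{t-1}\|\le\sqrt{\sigma_t}+\sqrt{\sigma_{t-1}}$, we have $\|\Delta\|^2\le\delta_t$. Projections are nonexpansive, so $\|\hat z^t-z^t\|_t\le\|P_t\Delta\|_t\le\|\Delta\|$. The optimality conditions of the two projections give
$$2\langle F(\hat z^t),z^t-v\rangle\le A_t(v)-\|z^t-z^{t-1}\|_t^2,$$
$$2\langle F(\tilde z^{t-1}),\hat z^t-z^t\rangle\le\|z^t-z^{t-1}\|_t^2-\sigma_t.$$
Add these to $2\langle\Delta,\hat z^t-z^t\rangle\le2\delta_t$. ∎

### 3.1 Convergence of the row player

While its rate decreases, the row player approaches a strategy that is optimal up to $O(\log^2T/T)$. We claim nothing yet about the column player.

**Lemma 3.3.** *There is $u\in\mathcal X$ such that*
$$\frac{f(u)}\lambda+\frac{\|x^N-u\|^2}{q^N}+\sum_{t=1}^N\sigma_t=O(\Lambda).$$

*Proof.* Let $u_1=x^*$ and $u_{t+1}=qu_t+\lambda\hat x^t$, and set $u=u_{N+1}$. Let $w_N$ be a best response to $u$, and define $w_{t-1}=qw_t+\lambda\hat y^t$ backward in time. These are the convex combinations
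$$u_t=q^{t-1}x^*+\lambda\sum_{1\le s<t}q^{t-1-s}\hat x^s,\qquad w_s=q^{N-s}w_N+\lambda\sum_{s<t\le N}q^{t-1-s}\hat y^t.$$
Apply Jensen's inequality to each $\Phi(\hat x^s,w_s)$ and each $\Phi(u_t,\hat y^t)$. For $s<t$, the term $\Phi(\hat x^s,\hat y^t)$ receives the same weight in both expansions, so it cancels. Using $\Phi(x^*,\cdot)\le0$, we get
$$\sum_{t=1}^N\big[\Phi(\hat x^t,w_t)-\Phi(u_t,\hat y^t)\big]\ge\sum_{s=1}^Nq^{N-s}\Phi(\hat x^s,w_N)\ge\frac{\Phi(u,w_N)}\lambda=\frac{f(u)}\lambda.$$
Therefore (1), (3) and (4) give
$$\frac{2f(u)}\lambda+0.9\sum_{t=1}^N\sigma_t\le2+\sum_{t=1}^NA_t(u_t,w_t).$$

We bound the two blocks of the last sum. By convexity of the squared norm,
$$q^{-t}\|x^t-u_{t+1}\|^2\le q^{1-t}\|x^t-u_t\|^2+(\lambda/q)\sigma_t.$$
So the $x$-block telescopes to at most $1-q^{-N}\|x^N-u\|^2+(\lambda/q)\sum_t\sigma_t$. Since $\|w_{t+1}-w_t\|\le\lambda$ and $\mathcal Y$ has diameter at most $1$, we have $\|y^t-w_{t+1}\|^2-\|y^t-w_t\|^2\le2\lambda$. So the $y$-block is at most $1+2\lambda N$. As $\lambda/q\le1/2$, the lemma follows. ∎

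The row player stays near $u$ while its rate grows. For $N<t\le T$, define
$$\rho_t=\frac{\|x^t-u\|^2}{\alpha_t},\qquad h_t=\Phi(\hat x^t,y^*)+f(u)-\Phi(u,\hat y^t)\ge0.$$

**Lemma 3.4.** $\displaystyle\max_{N<t\le T}\rho_t+\sum_{t=N+1}^T(\lambda\rho_t+h_t+\sigma_t)=O(\Lambda^2)$.

*Proof.* Take $v=(u,y^*)$. By (1) and (4), $2h_t+\sigma_t-2\delta_t\le A_t(v)+2f(u)$. For $N<t<T$ we have $\|z^t-v\|_{t+1}^2=\|z^t-v\|_t^2-\lambda\rho_t$. Summing up to any $b\in(N,T]$ and using (3),
$$\rho_b+\lambda\sum_{N<t<b}\rho_t+\sum_{N<t\le b}(2h_t+0.9\sigma_t)\le\|z^N-v\|_{N+1}^2+\sigma_N+2Tf(u).$$
By Lemma 3.3, the right side is $O(\Lambda^2)$. ∎

### 3.2 A forward-looking potential

The bound on $\sum\sigma_t$ in Lemma 3.4 only yields the usual exponent $1/2$. We now improve it by a factor of about $\sqrt T$ on a later stretch of the run.

Let $m=\lceil\sqrt T\rceil$ and $M=\lceil1/\lambda\rceil$. For large $T$,
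$$\lambda\le1/m,\qquad\lambda^2\le m^{-3},\qquad m\le M\le T/8,\qquad q^M\ge1/4.$$
For $d\ge0$ and $N<s\le T$, define
$$k_d=\frac{\lambda^2q^d}{(1-q^{d+m})(1-q^{d+m+1})},\qquad H_s=\sum_{t=s+1}^Tk_{t-s}\|z^t-z^s\|_s^2.$$
Thus $H_s$ measures how far the trajectory will move from $z^s$.

**Lemma 3.5.** *The weights have the following properties.*

*(a) $k_dq^{d+1}+k_{d-1}(q-q^d)\le k_d$ for $d\ge1$.*

*(b) $0\le k_d-k_{d+1}\le3k_d/m$.*

*(c) $k_d=\Theta((d+m)^{-2})$ for $d\le M$, and $k_d=\Theta(\lambda^2q^d)$ for $d\ge M$. Hence $S_s:=\sum_{d=1}^{T-s}k_d=\Theta(1/m)$ for $s\le T-M$.*

*Proof.* Let $\phi(a)=(1-a)/(1-q^2a)$, which is decreasing on $[0,1]$. Then $k_d/k_{d-1}=q\phi(q^{d+m-1})\ge q\phi(q^{d-1})$, which is (a).

For (b), let $j=d+m$. Since $(1-q^j)/j$ decreases in $j$,
$$1\ge\frac{k_{d+1}}{k_d}=q\,\frac{1-q^j}{1-q^{j+2}}\ge\frac{qj}{j+2}\ge1-\frac3m.$$
Part (c) follows from $1-q^j=\Theta(\min\{1,\lambda j\})$. ∎

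The potential is small at some time when the row player is almost frozen.

**Lemma 3.6.** *There is $t_0\in(N,5T/8]$ with $H_{t_0}+\sigma_{t_0}=O(\lambda\Lambda^2)$.*

*Proof.* By Lemma 3.4, some $s\in(N,5T/8]$ has $h_s+\sigma_s=O(\Lambda^2/T)=O(\lambda\Lambda)$. We show that $t_0=s$ works.

For $s\le t\le s+M$, we have $\alpha_t\le q^{T/4}=T^{-2}$. Hence
$$\|\hat x^t-u\|\le\sqrt{\alpha_t}\,(\sqrt{\rho_t}+\sqrt{\sigma_t})=O(\lambda).$$
By (2), for any $a,b$ in this range,
$$\Phi(\hat x^a,\hat y^b)=\Phi(\hat x^a,y^*)+\Phi(u,\hat y^b)-\Phi(u,y^*)+O(\lambda).$$
It follows from (1) that
$$\langle F(\hat z^t),\hat z^t-\hat z^s\rangle\ge h_t-h_s-O(\lambda)\ge-O(\lambda\Lambda).$$
Let $1\le d\le M$, and sum (4) with $v=\hat z^s$ over $s<t\le s+d$. The norms $\|\cdot\|_t$ decrease with $t$, so (3) gives
$$\|z^{s+d}-\hat z^s\|_{s+d}^2\le2\sigma_s+O(d\lambda\Lambda).$$
As $\|\cdot\|_s^2\le4\|\cdot\|_{s+d}^2$, we obtain $\|z^{s+d}-z^s\|_s^2=O(d\lambda\Lambda)$. By Lemma 3.5(c), the lags $d\le M$ contribute $O(\lambda\Lambda\log T)$ to $H_s$.

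For $d>M$, we use $q^d/\alpha_s=1/\alpha_{s+d}$ to get
$$k_d\|z^{s+d}-z^s\|_s^2=O(\lambda^2)\,(\rho_{s+d}+q^d\rho_s+q^d).$$
By Lemma 3.4, these terms sum to $O(\lambda\Lambda^2)$. ∎

The next lemma is the central step. Raising the rate costs the potential almost nothing, while every movement of the players lowers it.

**Lemma 3.7.** *There is an absolute constant $C$ such that, for $N+2\le s\le T-M$,*
$$\Big(1-\frac CT\Big)H_s+\frac{S_s}4\Big(\sigma_s-\frac{\sigma_{s-1}}4\Big)\le H_{s-1}+C\varepsilon_s,$$
*where $\varepsilon_s=\lambda^2\sum_{t=s+1}^Tq^{(t-s)/2}(\sigma_s+\delta_t)$.*

*Proof.* Fix $t\in(s,T]$. Apply (4) at time $t$ with $v=\hat z^s$, and at time $s$ with $v=\hat z^t$. By monotonicity of $F$,
$$\sigma_s-2\delta_s+\sigma_t-2\delta_t\le A_t(\hat z^s)+A_s(\hat z^t).$$
Since $A_t(v)-A_t(v')=2\langle z^t-z^{t-1},v-v'\rangle_t$, the right side equals
$$\big[A_t(z^{s-1})+A_s(z^t)\big]+2\langle z^t-z^{t-1},\hat z^s-z^{s-1}\rangle_t+2\langle z^s-z^{s-1},\hat z^t-z^t\rangle_s.$$
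Multiply by $k_{t-s}$ and sum over $t$. Write $n=T-s$, and call the three resulting sums $\Sigma_1,\Sigma_2,\Sigma_3$. Then
$$S_s(\sigma_s-2\delta_s)+\sum_{d=1}^nk_d(\sigma_{s+d}-2\delta_{s+d})\le\Sigma_1+\Sigma_2+\Sigma_3.\tag{5}$$

*The first sum.* We have
$$\Sigma_1+H_s=\sum_{t=s+1}^Tk_{t-s}\Big[\|z^{t-1}-z^{s-1}\|_t^2-\|z^t-z^{s-1}\|_t^2+\|z^t-z^{s-1}\|_s^2\Big].$$
Collect the terms involving $z^{s-1+d}-z^{s-1}$, for $1\le d\le n+1$. The coefficient of $\|y^{s-1+d}-y^{s-1}\|^2$ is at most $k_d$. The coefficient of $\|x^{s-1+d}-x^{s-1}\|^2/\alpha_{s-1}$ is at most $k_dq^{d+1}+k_{d-1}(q-q^d)$, which is at most $k_d$ by Lemma 3.5(a). Hence
$$\Sigma_1\le H_{s-1}-H_s.$$

*The second sum.* Let $K_d=k_d\operatorname{diag}(q^dI,I)$. Then $\Sigma_2=2\langle p,\hat z^s-z^{s-1}\rangle_s$, where summation by parts gives
$$p=\sum_{d=1}^nK_d(z^{s+d}-z^{s+d-1})=\sum_{d=1}^{n-1}(K_d-K_{d+1})(z^{s+d}-z^s)+K_n(z^T-z^s).$$
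By Lemma 3.5(b), $\|K_d-K_{d+1}\|\le4k_d/m$. Also $k_n=O(\lambda^2)$, because $n\ge M$. By Cauchy–Schwarz,
$$\|p\|_s^2\le\big(16S_s/m^2+k_n\big)H_s=O(m^{-3})H_s.$$
Since $S_s=\Theta(1/m)$ and $m^2\ge T$, Young's inequality yields
$$\Sigma_2\le2\|p\|_s\sqrt{\sigma_s}\le0.1S_s\sigma_s+O(H_s/T).$$

*The third sum.* Since $\|\cdot\|_s\le q^{-d/2}\|\cdot\|_{s+d}$, Lemma 3.2 bounds the term of lag $d$ by
$$2k_dq^{-d/2}\sqrt{2\sigma_s\delta_{s+d}}\le k_dq^{-d/2}\big(\sigma_s/4+8\delta_{s+d}\big).$$
For $d\le M$ we have $q^{-d/2}\le2$. For $d>M$ we have $k_dq^{-d/2}=O(\lambda^2q^{d/2})$. Therefore
$$\Sigma_3\le0.5S_s\sigma_s+16\sum_{d=1}^nk_d\delta_{s+d}+O(\varepsilon_s).$$

Finally, $k_d$ is nonincreasing and $k_1=O(S_s/m)$, so
$$18\sum_{d=1}^nk_d\delta_{s+d}\le0.72\sum_{d=1}^nk_d\sigma_{s+d}+0.36k_1\sigma_s\le\sum_{d=1}^nk_d\sigma_{s+d}+0.1S_s\sigma_s.$$
Substituting these bounds into (5) gives
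$$S_s(0.26\sigma_s-0.04\sigma_{s-1})\le H_{s-1}-H_s+O(H_s/T+\varepsilon_s),$$
which implies the lemma. ∎

### 3.3 Convergence of the last iterate

It remains to pass from a sum of movements to the final one.

**Lemma 3.8.** *For $N<s\le t$, we have $\sigma_t=O(\sigma_s\alpha_t/\alpha_s)$.*

*Proof.* Let $e^t=F(z^t)-F(\hat z^t)$ and $g^t=P_t^{-1}(z^{t-1}-z^t)+e^t$. The update step gives $g^t\in F(z^t)+\mathcal N(z^t)$. Put
$$W_t=\|P_tg^t\|_t^2+2\|P_te^t\|_t^2,$$
and note that $W_t=O(\sigma_t)$.

Fix $t\ge N+2$, and abbreviate
$$a=z^{t-1}-\hat z^t,\qquad b=z^{t-1}-z^t,\qquad g=P_tg^{t-1},\qquad g^+=P_tg^t.$$
Let $e=P_t(F(z^{t-1})-F(\tilde z^{t-1}))$. This is $0$ for EG and $P_te^{t-1}$ for OGDA. The three normal cone conditions and monotonicity give
$$\langle g^t-F(z^t),-b\rangle\ge0,\qquad\langle g^{t-1}-F(z^{t-1}),a\rangle\ge0,$$
$$\langle P_t^{-1}a-F(\tilde z^{t-1}),b-a\rangle\ge0,\qquad\langle F(z^{t-1})-F(z^t),b\rangle\ge0.$$
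Their sum is $\langle g^+,b\rangle_t\le\langle g,a\rangle_t+\langle a+e,b-a\rangle_t$. Since $g^+-b=P_te^t$, this is equivalent to
$$\|g^+\|_t^2+\|g-a\|_t^2+\|b-a\|_t^2\le\|g\|_t^2+\|P_te^t\|_t^2+2\langle e,b-a\rangle_t.$$
Now use $\|P_te^t\|_t\le\|b-a\|_t/10$ and $2\langle e,b-a\rangle_t\le2\|e\|_t^2+\frac12\|b-a\|_t^2$. We obtain
$$W_t+\|g-a\|_t^2+0.4\|b-a\|_t^2\le\|g\|_t^2+2\|e\|_t^2\le\frac{\alpha_t}{\alpha_{t-1}}W_{t-1}.$$
Thus $W_t/\alpha_t$ is nonincreasing. The same display shows that $\sigma_t=\|a\|_t^2+\|b-a\|_t^2=O(\alpha_tW_{t-1}/\alpha_{t-1})$. Together with $W_s=O(\sigma_s)$, this proves the lemma. ∎

*Proof of Theorem 3.1.* Multiply the inequality of Lemma 3.7 by $\chi_s=(1-C/T)^{s-t_0-1}=\Theta(1)$, and sum over $t_0<s\le T-M$. The potentials telescope. The weights $\chi_sS_s$ are nonincreasing, so the terms $\sigma_{s-1}/4$ are absorbed, except for the first. Lemma 3.4 gives $\sum_s\varepsilon_s=O(\lambda\Lambda^2)$. With Lemma 3.6, we conclude that
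$$\frac1m\sum_{s=t_0+1}^{T-M}\sigma_s=O\Big(H_{t_0}+\sigma_{t_0}+\sum_s\varepsilon_s\Big)=O(\lambda\Lambda^2).$$
Since $t_0<T-2M$, some $s\in(T-2M,T-M]$ satisfies
$$\sigma_s=O(m\lambda^2\Lambda^2)=O(\Lambda^4T^{-3/2}).$$
As $\alpha_s\ge q^{2M}\ge1/16$, Lemma 3.8 gives the same bound on $\sigma_t$ for all $t\ge T-1$.

For $t\ge T$ we have $P_t=I$, so $\|g^t\|=O(\sqrt{\sigma_t})$. The intermediate step gives
$$z^{t-1}-\hat z^t+F(\hat z^t)-F(\tilde z^{t-1})\in F(\hat z^t)+\mathcal N(\hat z^t),$$
and this vector has norm at most $\sqrt{\sigma_t}+\sqrt{\delta_t}$. By Fact 1, both gaps are $O(\Lambda^2T^{-3/4})$. Undoing the normalization multiplies them by $10LD^2$. ∎

The horizon need not be known in advance.

**Corollary 3.9.** *There is one short schedule, depending only on $L$, under which EG and OGDA satisfy $\max\{V(z^t),V(\hat z^t)\}=O(LD^2t^{-3/4}\log^3t)$ for all $t$ outside a fixed set of density zero.*

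*Proof.* In each epoch $(2^j,2^{j+1}]$, $j\ge1$, use the schedule of Theorem 3.1 with $T=\lceil2^j/j\rceil$. The theorem allows arbitrary $z^0,\hat z^0$. So, for large $j$, it applies after the first $T$ iterations of the epoch. ∎

## 4 Lower bounds

**Theorem 4.1.** *Fix $T$ and a short schedule for EG, OGDA or Euclidean FLBR. There are a game $\Phi(x,y)=x^\top Ry$ with $\|R\|\le L$, on balls of diameter $D$ in dimension $O(T)$, and a starting point $z^0=\hat z^0$, such that*
$$V(z^T)=\Omega(LD^2T^{-3/4}).$$

We normalize to $L=1$ and unit balls. The plan is to find a trajectory whose norm never exceeds $O(T^{1/4})$ times its final norm. After scaling, such a trajectory never meets the boundary.

Consider first the unprojected dynamics for $\Phi=\omega xy$, with $\omega$ treated as a complex parameter. Call a matrix function *admissible* if it has the form
$$U_t(\omega)=\begin{pmatrix}p_{11}&-\alpha_t\omega\,p_{12}\\ \beta_t\omega\,p_{21}&p_{22}\end{pmatrix},\qquad\alpha_t,\beta_t\in[0,1].$$
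Here each $p_{ij}=p^t_{ij}(\omega)$ must be analytic, even and bounded by $2$ on $|\omega|\le1/10$. It must also be real for real $\omega$ and equal to $1$ at $0$.

**Lemma 4.2.** *Unprojected EG and OGDA satisfy $z^t=U_t(\omega)z^{t-1}$ and $\hat z^t=Q_t(\omega)z^{t-1}$, where $U_t$ is admissible and $\|Q_t\|\le2$ for $|\omega|\le1/10$.*

*Proof.* Let $B_t=\left(\begin{smallmatrix}0&-\alpha_t\\ \beta_t&0\end{smallmatrix}\right)$, so that $U_t=I+\omega B_tQ_t$. For EG, and for the first step of OGDA, $Q_t=I+\omega B_t$. For later steps of OGDA, $Q_t=I+\omega B_tQ_{t-1}U_{t-1}^{-1}$.

By induction, $\|Q_t\|\le2$ and $\|U_t^{-1}\|\le5/4$, and these matrices are analytic and real on the real axis. By the same induction, conjugation by $\operatorname{diag}(1,-1)$ replaces $\omega$ by $-\omega$. So the diagonal entries of $Q_t$ are even and the others are odd. Expanding $I+\omega B_tQ_t$ gives the required form. ∎

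**Lemma 4.3.** *There are $r=\Theta(T^{-1/2})$ and a probability measure $\mu$ on $[r/2,r]$, both depending only on $T$, with the following property. For any admissible $U_1,\dots,U_T$, the recursion $z^t=U_t(\omega)z^{t-1}$ has a solution $z^t(\omega)\in\mathbb C^2$ with*
$$\int\|z^t\|^2\,d\mu\le\tfrac14\quad(0\le t\le T),\qquad\|z^T(\omega)\|=\Omega(T^{-1/4}).$$
*The solution depends continuously on the entries of $U_1(\omega),\dots,U_T(\omega)$.*

*Proof.* We proceed in three steps.

*Reduction to shears.* By Schwarz's lemma, $p^t_{ij}=1+O(|\omega|^2)$. Hence also $\det U_t=1+O(|\omega|^2)$. Put
$$\gamma_t=\prod_{s\le t}p^s_{11},\qquad\gamma'_t=\prod_{s\le t}\frac{\det U_s}{p^s_{11}}.$$
In the variables $X_t=x^t/\gamma_t$ and $Y_t=y^t/\gamma'_t$, the recursion becomes
$$X_t=X_{t-1}-a_tY_{t-1},\qquad Y_t=Y_{t-1}+b_tX_t,\tag{6}$$
where
$$a_t=\alpha_t\omega\,\frac{p^t_{12}\gamma'_{t-1}}{\gamma_t},\qquad b_t=\beta_t\omega\,\frac{p^t_{21}\gamma_{t-1}}{\gamma'_t}.$$
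Let $r=c/\sqrt T$ for a small absolute constant $c$. On $|\omega|\le2r$, the functions $\gamma_t,\gamma'_t$ and the two fractions above are then within $1/4$ of $1$.

Let $p$ be either fraction. Cauchy's estimate gives $\operatorname{Re}\frac{d}{d\omega}(\omega p)\ge1/2$ on $|\omega|\le r$. Integrating upward from the real axis, we get $\operatorname{Im}a_t\ge0$ and $\operatorname{Im}b_t\ge0$ on the half-disc
$$\mathbb D_+=\{|\omega|\le r,\ \operatorname{Im}\omega\ge0\}.$$
Since $p$ is even and real on the real axis, it is real on the imaginary axis. So at $\omega_0=ir/2$, both $a_t$ and $b_t$ lie in $i[0,r]$.

*Two harmonic majorants.* Let $(X_t,Y_t)$ solve (6) with $(X_0,Y_0)=(1,i)$. Let $(X'_t,Y'_t)$ solve (6) with $(X'_T,Y'_T)=(1,-i)$. One step of (6) increases $\operatorname{Im}(Y\bar X)$ by $|Y_{t-1}|^2\operatorname{Im}a_t+|X_t|^2\operatorname{Im}b_t$. On $\mathbb D_+$ we therefore have
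$$\operatorname{Im}(Y_t\overline{X_t})\ge1,\qquad\operatorname{Im}(Y'_t\overline{X'_t})\le-1.$$
The shears have determinant $1$, so $E=Y_tX'_t-X_tY'_t$ does not depend on $t$. It equals $Y_T+iX_T$.

Fix $t$, and let $\zeta=Y_t/X_t$ and $\zeta'=Y'_t/X'_t$. Then $\operatorname{Im}\zeta>0$, $\operatorname{Im}\zeta'\le-|X'_t|^{-2}$, and $\zeta-\zeta'=E/(X_tX'_t)$. In particular $E\ne0$. The function
$$G=\operatorname{Im}\frac1{\zeta'-\zeta}=\frac{\operatorname{Im}(\zeta-\zeta')}{|\zeta-\zeta'|^2}$$
is continuous on $\mathbb D_+$ and harmonic inside, and it satisfies
$$|X_t/E|^2\le G\le1/\operatorname{Im}\zeta.$$
The same argument with $-1/\zeta$ and $-1/\zeta'$ gives a harmonic function $\tilde G$ with
$$|Y_t/E|^2\le\tilde G\le1/\operatorname{Im}(-1/\zeta).$$

At $\omega_0$, the ratio $Y/X$ always has the form $i\kappa$ with $\kappa>0$, and initially $\kappa=1$. The first shear in (6) adds a number in $[0,r]$ to $1/\kappa$. The second adds a number in $[0,r]$ to $\kappa$. So both $\kappa$ and $1/\kappa$ stay at most $1+rT$. Hence $G(\omega_0)$ and $\tilde G(\omega_0)$ are at most $1+rT$.

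*The measure.* Restrict the harmonic measure of $\mathbb D_+$ at $\omega_0$ to the segment $[r/2,r]$. By scale invariance, its mass is a positive absolute constant. Let $\mu$ be its normalization. Since $G$ and $\tilde G$ are nonnegative on the whole boundary,
$$\int\frac{|X_t|^2+|Y_t|^2}{|E|^2}\,d\mu=O(1+rT)=O(\sqrt T).$$
On the other hand, $|X_T|^2+|Y_T|^2\ge|E|^2/2$. The solution
$$z^t=c'\,T^{-1/4}\,(\gamma_tX_t,\ \gamma'_tY_t)/E$$
therefore has the stated properties, for a small absolute constant $c'$. ∎

*Proof of Theorem 4.1.* Consider first EG and OGDA, and take the solution from Lemma 4.3. By Lemma 4.2, $\int\|\hat z^t\|^2d\mu\le1$. By Carathéodory's theorem, we can replace $\mu$ by $n=O(T)$ atoms $\omega_j\in[r/2,r]$ with masses $\pi_j$. We do so while preserving the integrals of $|x^t|^2$, $|y^t|^2$, $|\hat x^t|^2$ and $|\hat y^t|^2$ for every $t$.

Let $\mathcal X=\mathcal Y$ be the unit ball of $\mathbb C^n\cong\mathbb R^{2n}$, and let
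$$\Phi(x,y)=\sum_j\omega_j\operatorname{Re}(x_j\overline{y_j}).$$
The vectors with coordinates $\sqrt{\pi_j}\,z^t(\omega_j)$ follow the unprojected dynamics of this game. They and their intermediate points lie in $\mathcal Z$, so they also follow the projected dynamics. The matrix $R$ is diagonal with entries in $[r/2,r]$, and so
$$V(z^T)=\|Rx^T\|+\|Ry^T\|\ge\tfrac r2\|z^T\|=\Omega(T^{-3/4}).$$

For Euclidean FLBR, the intermediate projections may be active. Each one multiplies a vector by a scalar in $[0,1]$. Given $\theta=(\theta_t,\theta'_t)_{t\le T}\in[0,1]^{2T}$, consider the linear dynamics with
$$\hat x^t=\theta_t(x^{t-1}-\hat\alpha_t\omega y^{t-1}),\qquad\hat y^t=\theta'_t(y^{t-1}+\hat\beta_t\omega x^{t-1}).$$
Its matrices are
$$U_t=\begin{pmatrix}1-\theta'_t\alpha_t\hat\beta_t\omega^2&-\theta'_t\alpha_t\omega\\ \theta_t\beta_t\omega&1-\theta_t\beta_t\hat\alpha_t\omega^2\end{pmatrix}.\tag{7}$$
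They are admissible, so Lemma 4.3 gives a solution that is jointly continuous in $\theta$ and $\omega$. Map $\theta$ to the vector with entries
$$\frac1{\max\{1,\|x^{t-1}-\hat\alpha_t\omega y^{t-1}\|_{L^2(\mu)}\}},\qquad\frac1{\max\{1,\|y^{t-1}+\hat\beta_t\omega x^{t-1}\|_{L^2(\mu)}\}}.$$
By Brouwer's theorem, this map has a fixed point. There, the scalars are exactly those produced by projecting onto the unit balls. Now discretize $\mu$ as before, also preserving these $2T$ norms. ∎

Both ingredients of Theorem 3.1, unequal rates and a boundary, are needed.

**Proposition 4.4.** *Fix a short schedule for any of the three methods.*

*(a) If the two players use the same rates, then $V(z^T)=\Omega(LD^2/\sqrt T)$ for some bilinear game on balls and some starting point.*

*(b) Without constraints, $\|F(z^T)\|=\Omega(L\|z^0-z^*\|/\sqrt T)$ for some bilinear game with unique equilibrium $z^*$ and some $z^0\ne z^*$.*

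*Proof.* Use the single frequency $\omega=r$. For admissible matrices, $\det(U_t\cdots U_1)=\gamma_t\gamma'_t\in[9/16,25/16]$. So some unit vector $z^0$ has $\|z^T\|\ge3/4$, which proves (b).

For (a), play on the unit discs of $\mathbb C$, starting from $z^0=\hat z^0=(1,i)/4$. With equal rates, the relation $y^t=ix^t$ persists, and for FLBR it forces $\theta_t=\theta'_t$ in (7). Each $U_t$ is then a rotation multiplied by $\sqrt{\det U_t}$. Hence $\|z^t\|/\|z^0\|$ stays in $[3/4,5/4]$. So no update projection is active, and for EG and OGDA no intermediate projection is active either. It follows that $V(z^T)\ge r\|z^T\|=\Omega(r)$. ∎

## 5 Discussion

Theorems 3.1 and 4.1 determine, up to a factor of $\log^2T$, the best last-iterate guarantee that short schedules can give EG and OGDA. For Euclidean dynamics with short schedules, they also show which asymmetry matters. Different rates in the two steps leave the worst-case exponent at $1/2$. Different rates for the two players raise it to $3/4$, and combining both gains nothing further.

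### 5.1 Future work

Corollary 3.9 gives no accelerated guarantee while the row player's rate is lowered. It is open whether a short schedule can accelerate *every* iterate. It is also open whether long steps can reach the exponent $1$ in general convex-concave games. Finally, Lemmas 3.7 and 3.8 rely on Euclidean geometry. They do not cover the entropic FLBR-MWU dynamics, and we do not settle the question of Fasoulakis et al. (2026) on geometric rates that depend only on the dimension.

## References

- J. Altschuler and P. Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Mathematical Programming*, 2025.
- Y. Cai, H. Luo, C.-Y. Wei and W. Zheng. From average-iterate to last-iterate convergence in games: A reduction and its applications. *NeurIPS*, 2025.
- Y. Cai, A. Oikonomou and W. Zheng. Finite-time last-iterate convergence for learning in multi-player games. *NeurIPS*, 2022.
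- Y. Cai and W. Zheng. Doubly optimal no-regret learning in monotone games. *ICML*, 2023.
- M. Fasoulakis, E. Markakis, G. Roussakis and C. Santorinaios. Improved last-iterate convergence properties for the FLBR-MWU dynamics. arXiv:2608.01170, 2026.
- N. Golowich, S. Pattathil and C. Daskalakis. Tight last-iterate convergence rates for no-regret learning in multi-player games. *NeurIPS*, 2020a.
- N. Golowich, S. Pattathil, C. Daskalakis and A. Ozdaglar. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. *COLT*, 2020b.
- E. Gorbunov, A. Taylor and G. Gidel. Last-iterate convergence of optimistic gradient method for monotone variational inequalities. *NeurIPS*, 2022.
- B. Grimmer. Provably faster gradient descent via long steps. *SIAM Journal on Optimization*, 2024.
- G. Korpelevich. The extragradient method for finding saddle points and other problems. *Matecon*, 1976.
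- T. Lin, C. Jin and M. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.
- Z. Liu and Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. *ICLR*, 2024.
- A. Nemirovski. Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 2004.
- L. Popov. A modification of the Arrow–Hurwicz method for search of saddle points. *Mathematical Notes*, 1980.
- A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. *NeurIPS*, 2013.
- C. Remling. *Spectral Theory of Canonical Systems*. De Gruyter, 2018.
- H. Shugart and J. Altschuler. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423, 2025.
- Q. Tran-Dinh and Y. Zhu. Non-stationary first-order primal-dual algorithms with faster convergence rates. *SIAM Journal on Optimization*, 2020.
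- Y. Wu, W. Zheng, Y. Cai and H. Luo. Accelerating min-max optimization via power-law stepsizes. arXiv:2606.01764, 2026.
- T. Yoon and E. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with O(1/k²) rate on squared gradient norm. *ICML*, 2021.
- M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.
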